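\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\GG}{\mathit{GG}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Admissibility of the entropy-based test\\ for generalized Gaussian distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
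In this paper, we decide whether the $k$th nearest neighbour entropy test for generalized Gaussian distributions can be uniformly improved, for fixed $k$, dimension and shape parameter. For $k=1$ it cannot: the test is admissible against the class of all densities at every sample size $N$. For each $k\geq2$ it is inadmissible at any fixed level once $N$ is large. We construct a randomised test of exactly the same size whose power is at least as large at every density. Within a prescribed class of H\"older densities with generalized Gaussian tail bounds, the new test detects all alternatives at half-space distance at least $C\sqrt{(\log N)/N}$ from the null family. Examples show that the gain in power approaches one minus the level.
\end{abstract}

\section{Introduction}

We study how far the goodness-of-fit test of \citet{cadirci2020} can be improved. Its null hypothesis is that a sample of size $N$ comes from a generalized Gaussian distribution $\GG_\tau(m,s)$, with density
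\[
f_\tau(x)\propto\exp(-\tau\|x\|^s),\qquad x\in\R^m,
\]
where $s>0$ is given and $\tau>0$ is unknown. These densities maximise the Shannon entropy for a given moment $\expe\|X\|^s$. The test compares the maximum with the $k$th nearest neighbour estimator of entropy.

The estimator goes back to \citet{kozachenko1987}, and tests of this kind to \citet{vasicek1976} and \citet{goria2005}. For the limit theory of the estimator see \citet{delattre2017}, \citet{berrett2019} and \citet{devroye2021}. The test has since been adapted to other families, for example by \citet{leonenko2020} and \citet{cadirci2026}. On the basis of asymptotic variances, \citet{cadirci2020} single out the value $k=3$. To our knowledge, admissibility has not been decided for any of these tests.

We show that the answer changes between $k=1$ and $k=2$. For $k=1$, no other test of the same size is at least as powerful at every density (Theorem~\ref{thm:one}). For fixed $k\geq2$, a fixed level and large $N$, such tests exist. In fact, any scale-invariant test of sufficiently small polynomial size can be merged with the entropy test, without changing the size and without losing power at any density (Theorem~\ref{thm:main}). The merged test is randomised. It asymptotically inherits the power of the auxiliary test on a prescribed class of H\"older densities with light tails. For instance, when $m+s\geq2$ the entropy test does not see location shifts of size $o(N^{-1/4})$, whereas a test that dominates it detects shifts of size $C\sqrt{(\log N)/N}$.

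The closest earlier work is the power enhancement principle of \citet{fan2015}, studied in general form by \citet{kock2019}. There one adds an auxiliary test of vanishing size, so the size is preserved only in the limit and nothing follows about admissibility. Theorem~\ref{thm:main} preserves it exactly, and Theorem~\ref{thm:one} shows that this is not always possible. Our arguments rest on the classical link between admissibility and convex acceptance regions in exponential families \citep{birnbaum1955,stein1956,matthes1967}. For goodness of fit, see \citet{cohen1987} on discrete models and \citet{tyulyagin1983} on asymptotic admissibility.

Section~\ref{sec:stat} recalls the test, and section~\ref{sec:one} treats $k=1$. In section~\ref{sec:discrete} we build a discrete model for $\GG_\tau(m,s)$, from which we obtain the dominating test in section~\ref{sec:main}. Its gain in power is computed in section~\ref{sec:local}. One auxiliary lemma is proved in Appendix~\ref{appx}.

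\section{The test statistic}\label{sec:stat}

Fix $m\geq1$, $s>0$ and $k\geq1$. For $\bx=(x_1,\dots,x_N)$ with $N>k$, let $\rho_k(x_i,\bx)$ be the $k$th smallest of the Euclidean distances $\|x_i-x_j\|$, $j\neq i$. Put
\[
S(\bx)=\sum_{i=1}^N\log\rho_k(x_i,\bx),\qquad
R(\bx)=\sum_{i=1}^N\|x_i\|^s,\qquad
W(\bx)=S(\bx)-\frac Ns\log R(\bx).
\]
The statistic $T_{N,k}$ of \citet{cadirci2020} equals $mW/N$ plus a deterministic constant. It is scale-invariant: $W(a\bx)=W(\bx)$ for $a>0$.

A \emph{test} is a measurable function of the sample with values in $[0,1]$, the probability of rejection. We write $\expe_f$ and $\prob_f$ when $\bX=(X_1,\dots,X_N)$ consists of independent vectors with density $f$. The entropy test with critical value $w_N\in\R$ is
\[
\varphi_N=\one\{W\leq w_N\},
\]
and its size $\alpha_N=\expe_{f_\tau}\varphi_N$ does not depend on $\tau$. A test \emph{dominates} $\varphi_N$ if its size is at most $\alpha_N$, its power is at least as large at every alternative, and its power is larger at some alternative. If there is no such test, $\varphi_N$ is \emph{admissible}.

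\begin{remark}
\citet[Section 5]{cadirci2020} show that $T_{N,k}$ tends to zero under the null hypothesis and to a negative constant under their alternatives. The test must therefore reject for small values, and we read the opposite inequality printed there as a misprint.
\end{remark}

For $A\geq1$, let $\F_A$ be the class of densities such that
\[
f(x)\leq A\exp(-\|x\|^s/A),\qquad |f(x)-f(y)|\leq A\|x-y\|^{1/A}\qquad(x,y\in\R^m).
\]
These classes increase with $A$, and each $f_\tau$ lies in one of them. We need two facts about $W$. The first is the cone lemma of \citet{stone1977}.

\begin{lemma}\label{lem:cone}
There is an integer $\gamma=\gamma(m,k)$ such that adding a point to a configuration of more than $k$ points changes $\rho_k$ at no more than $\gamma$ of the old points. In particular, if all values of $\rho_k$ before and after lie in $[\delta,1/\delta]$, then $S$ changes by at most $(2\gamma+1)\log(1/\delta)$.
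\end{lemma}

\begin{proof}
Cover $\R^m$ by a fixed number of cones of angular diameter at most $\pi/3$ with apex at the new point $p$. Suppose that a cone contains $x_i$ and $k$ other old points that are no farther from $p$. These lie within $\|x_i-p\|$ of $x_i$, so $\rho_k$ does not change at $x_i$. Hence at most $k$ points of each cone are affected.
\end{proof}

The second fact is proved in Appendix~\ref{appx}.

\begin{lemma}\label{lem:anti}
If $t_N=o(\sqrt N)$, then for every $A\geq1$,
\[
\sup_{f\in\F_A}\ \sup_{w\in\R}\ \prob_f(|W-w|\leq t_N)\to0\quad\text{as }N\to\infty.
\]
\end{lemma}

\section{Admissibility for $k=1$}\label{sec:one}

\begin{theorem}\label{thm:one}
Let $k=1$, $N\geq2$ and $w_N\in\R$. Suppose that a test $\psi$ satisfies $\expe_{f_1}\psi\leq\alpha_N$, and that $\expe_f\psi\geq\expe_f\varphi_N$ for all $f$ in an $L^1$-dense set of densities. Then $\psi=\varphi_N$ almost everywhere.
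\end{theorem}

\begin{proof}
Let $\bar\psi$ be the average of $\psi$ over all permutations of the sample, and let $h=\bar\psi-\varphi_N$. By continuity in $L^1$, we have $\expe_fh\geq0$ for every density $f$.

Let $\bx$ be a Lebesgue point of $h$ with distinct non-zero entries, and let $f$ be uniform on the union of the balls $B_\varepsilon(x_i)$, where $\varepsilon$ is small. If two sample points fall in the same ball, then $W\leq2\log\varepsilon+O(1)\leq w_N$, so that $\varphi_N=1$ and $h\leq0$. Therefore
\[
0\leq\expe_fh\leq\frac{N!}{N^N}\,\frac1{|B_\varepsilon(0)|^N}\int_{B_\varepsilon(x_1)\times\dots\times B_\varepsilon(x_N)}h .
\]
Letting $\varepsilon\to0$ gives $h(\bx)\geq0$. Since $\expe_{f_1}h\leq0$ and $f_1>0$, it follows that $\bar\psi=\varphi_N$ almost everywhere. As $\varphi_N$ takes only the values $0$ and $1$, the same is true of $\psi$.
\end{proof}

\begin{remark}
The bounded non-null densities with full support and finite moments are dense in $L^1$, so the theorem applies to the class of alternatives of \citet{cadirci2020}. The use of increasingly extreme alternatives follows \citet{stein1956}. The theorem makes no claim about a single class $\F_A$.
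\end{remark}

\section{A discrete model for $\GG_\tau(m,s)$}\label{sec:discrete}

In this section $k\geq2$, $\alpha_N\to\alpha\in(0,1)$, and $A$ is so large that $f_1\in\F_A$. Two nearly equal observations now no longer force rejection. We use this to show that the acceptance region, viewed as a set of cell counts, fails to be convex on a set of polynomially large probability.

Let $\Delta=N^{-b}$ and $\Lambda=\log(1/\Delta)=b\log N$. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on $m,s,k,\alpha,A$, but \emph{not on $b$}. We take $b$ large in terms of these constants, and then $N$ large. Thus a quantity $O(\log N)$ is at most $\Lambda$ in absolute value, and $N^C\Delta$ is smaller than any prescribed power of $1/N$.

\subsection{Cells and patterns}

Choose $B$ such that, for $f\in\F_A$ and large $N$,
\[
\prob_f\big(\|X_1\|^s\notin[2N^{-B},B\log N-1]\big)\leq N^{-4}.
\]
Choose consecutive integers $j_0-\nu,\dots,j_0+\nu$, called \emph{levels}, such that the union of the intervals $[j\Delta,(j+1)\Delta]$ contains $[2N^{-B},B\log N-1]$ and lies in $[N^{-B},B\log N]$. Both $u_*=j_0\Delta$ and $\nu\Delta$ equal $\frac B2\log N+O(1)$.

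For $m=1$, the \emph{angular sets} are $\{1\}$ and $\{-1\}$. For $m\geq2$, take the Voronoi regions of a maximal $\Delta$-separated subset of the unit sphere, and delete from each the points within $\Delta^2$ of another region. These sets have diameter at most $2\Delta$ and surface measure at least $\Delta^{m-1}/C$. Each region loses $O(1)$ strips of measure $O(\Delta^m)$, so the total measure deleted is $O(\Delta)$.

A \emph{cell} $c$ of level $j(c)=j$ is a set
\[
c=\{x:\ j\Delta\leq\|x\|^s\leq(j+1)\Delta-\Delta^2,\ x/\|x\|\in\Theta\},
\]
where $\Theta$ is an angular set. There are at most $\Delta^{-C}$ cells, and at least two at each level. They lie in a ball of radius $N$, have diameter at most $N^C\Delta$, and are at distance at least $N^{-C}\Delta^2\geq\Delta^3$ from one another. The gaps between them have volume at most $N^C\Delta$, so
\begin{equation}\label{eq:cover}
\prob_f(X_1\text{ lies in no cell})\leq2N^{-4},\qquad f\in\F_A.
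\end{equation}

Let $g(x)=\|x\|^{s-m}/\sup_{y\in c}\|y\|^{s-m}$ for $x\in c$, and $g=0$ outside the cells. On the cells, $1-N^C\Delta\leq g\leq1$. For any density $f$ put
\[
p_c=\int_cgf_1,\qquad \ell_c(f)=\frac1{p_c}\int_cgf .
\]
Then $\Delta^C\leq p_c\leq1$. The weight $g$ makes $\|x\|^s$ uniformly distributed on each cell under $g(x)\,dx$. Consequently there is a number $\lambda_\tau$, the same for all cells, such that
\begin{equation}\label{eq:null}
\ell_c(f_\tau)=\lambda_\tau\exp\big(-(\tau-1)\Delta\,j(c)\big).
\end{equation}

A \emph{pattern} is a vector $n=(n_c)$ with entries in $\{0,1,2\}$ and sum $N$. Let $[n]$ be the set of samples having $n_c$ points in $c$ for every cell $c$, and write
\[
J(n)=\sum_cn_c\,j(c),\qquad \pi(n)=N!\prod_c\frac{p_c^{n_c}}{n_c!},\qquad \ell^{\,n}=\prod_c\ell_c^{n_c}.
\]
For every density $f$,
\begin{equation}\label{eq:multi}
\int_{[n]}\prod_{i=1}^Ng(x_i)f(x_i)\,d\bx=\pi(n)\,\ell(f)^n .
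\end{equation}
On $[n]$ we have $J(n)\Delta\leq R\leq(J(n)+N)\Delta$. Because $k\geq2$, all values of $\rho_k$ on $[n]$ lie in $[\Delta^3,\Delta^{-3}]$. We call $n$ \emph{accepted} if $\varphi_N=0$ on all of $[n]$, and \emph{rejected} if $\varphi_N=1$ on all of $[n]$. The unit vector at the cell $c$ is denoted by $\delta_c$.

Put
\[
L=24(2\gamma+1),\qquad K=L+5,\qquad K_1=4(k+1)K+8,\qquad U=Nm/s.
\]
Two patterns are \emph{close} if one is obtained from the other by moving at most $K_1$ points. The bounds on $p_c$ and on the number of cells give
\begin{equation}\label{eq:close}
\sum_{n'\text{ close to }n}\pi(n')\leq\Delta^{-C}\pi(n).
\end{equation}

\subsection{Failure of convexity}

Fix cells $o_{-1},o_0,o_1$ of levels $j_0-1,j_0,j_0+1$, and let $z$ be a pattern with two points in each of them. A \emph{variant} of $z$ is a pattern $n$ with $J(n)=J(z)$ that is obtained by moving at most four of these six points. This includes $z$ itself. We call $z$ a \emph{base} if
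\begin{enumerate}
\item[(i)] $z_c\leq1$ in all other cells, and every level has a cell with $z_c=0$;
\item[(ii)] every variant $n$ is rejected, and $n=(n^++n^-)/2$ for two accepted patterns $n^\pm$ that are close to $z$ and satisfy $J(n^\pm)=J(z)$.
\end{enumerate}
Let $\Z_J$ be the set of bases with $J(z)=J$, and let $\pi(\Z_J)=\sum_{z\in\Z_J}\pi(z)$.

\begin{lemma}\label{lem:bases}
If $J$ is an integer with $U\leq J\Delta\leq U+1$, then $\pi(\Z_J)\geq\Delta^C$.
\end{lemma}

\begin{proof}
First, we find many samples with a prescribed value of $W$. Let
\[
w^*=w_N+\big(4(k+1)K-L-3\big)\Lambda .
\]
Take independent samples $\bX,\bX'$ from $f_1$, and pass from $\bX$ to $\bX'$ by replacing one point at a time. With probability tending to one, the $2N$ points have mutual distances in $[N^{-3},N]$ and satisfy $\|\cdot\|^s\leq C\log N$, and all $N+1$ samples along the way have $R\geq U/2$. By Lemma~\ref{lem:cone}, each replacement then changes $W$ by at most $C\log N\leq\Lambda$. By Lemma~\ref{lem:anti},
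\[
\prob\big(W(\bX)<w^*,\ W(\bX')>w^*+\Lambda\big)\to\alpha(1-\alpha).
\]
When both events occur, one of the $N+1$ identically distributed samples has $W\in[w^*,w^*+\Lambda]$. This interval therefore has probability at least $1/(CN)$.

Under $f_1$, the variable $R$ has the gamma distribution with shape $U$. It is independent of $\bX/R^{1/s}$, and hence of $W$. So the event
\begin{equation}\label{eq:event}
w^*\leq W\leq w^*+\Lambda,\qquad U-8u_*\leq R\leq U-8u_*+1
\end{equation}
has probability at least $N^{-3/2}/C$. We further require that all points lie in cells, and that the numbers $\|X_i\|^s$ differ by at least $N^{-4\max(1,s/m)}$ from one another and from $1,2,\dots,4K$ and $u_*$. These numbers are gamma variables with shape $m/s$, so by \eqref{eq:cover} this costs only $O(N^{-2})$. The resulting event $\mathcal E$ has probability at least $N^{-3/2}/C$.

Second, we turn any $\bx\in\mathcal E$ into a pattern $z$. Delete the $K_1$ points of smallest norm. Their norms are $O(1)$, because $R=O(N)$. Call the remaining points the \emph{bulk}, and add to their cell counts
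\begin{itemize}
\item for $i=1,\dots,4K$, a \emph{cluster} consisting of one point in each of $k+1$ cells with a common angular set and with levels $i\lfloor1/\Delta\rfloor+2h$, $0\leq h\leq k$;
\item two points in each of $o_{-1},o_0,o_1$;
\item two points at distinct unused levels, chosen so that $J(z)=J$.
\end{itemize}
The last two levels must have a prescribed sum, which is $2j_0+O(1/\Delta)$. Since $\nu\Delta\to\infty$, there are at least $1/\Delta$ such pairs, and only $O(N)$ of them contain a used level. So the choice is possible. The occupied cells of $z$ have distinct levels, which gives (i).

Third, we check (ii). Let $c_i$ be the cell of the $i$th cluster with $h=0$, and put
\[
\sigma_l=\delta_{c_{4l-3}}-\delta_{c_{4l-2}}-\delta_{c_{4l-1}}+\delta_{c_{4l}},\qquad 1\leq l\leq K .
\]
Adding $\pm\sigma_l$ preserves the number of points and $J$. Given a variant $n$, let $\sigma$ be the sum of those $\sigma_l$ for which no moved point has entered a cell of the four clusters concerned. This sum has at least $K-4$ terms, and $n^\pm=n\pm\sigma$ are patterns close to $z$.

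A sample $\bx'$ in $[n]$, $[n^+]$ or $[n^-]$ consists of a perturbed bulk, $4K$ clusters of $k$, $k+1$ or $k+2$ points each, and eight further points. We compute $S(\bx')$ in this order.
\begin{itemize}
\item The points of $\bx$ are $N^{-C}$-separated, and the bulk points move by at most $N^C\Delta$. By Lemma~\ref{lem:cone}, the perturbed bulk alone has $S=S(\bx)+O(\log N)$.
\item The clusters are at distance at least $N^{-C}$ from the bulk and from one another. Adding them affects $O(1)$ bulk terms, each by $O(\log N)$. In a cluster of $k$ points, $\log\rho_k=O(\log N)$. In a larger cluster, $\log\rho_k=-\Lambda+O(\log N)$: its diameter is at most $N^C\Delta$, its cells are $N^{-C}\Delta$-separated, and no cell holds more than $2\leq k$ points.
\item By Lemma~\ref{lem:cone} with $\delta=\Delta^3$, the last eight points change $S$ by at most $L\Lambda$.
\end{itemize}
Moreover, $N\log R(\bx')=N\log R(\bx)+O(\log N)$. If $Q$ is the number of points in clusters of more than $k$ points, we obtain
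\[
|W(\bx')-W(\bx)+Q\Lambda|\leq(L+1)\Lambda .
\]
On $[n]$ we have $Q=4(k+1)K$, so \eqref{eq:event} gives $W(\bx')\leq w_N-\Lambda$. Each term of $\pm\sigma$ replaces four clusters of size $k+1$ by two of size $k$ and two of size $k+2$. For either sign, this lowers $Q$ by $2k$. Hence on $[n^\pm]$,
\[
W(\bx')\geq w_N+\big(2k(K-4)-2L-4\big)\Lambda>w_N .
\]
This proves (ii).

Finally, since $\prod_ig(x_i)\geq1/2$ on $\mathcal E$, the patterns of the samples in $\mathcal E$ have total $\pi$-mass at least $\prob(\mathcal E)/2$. Each of them is close to a member of $\Z_J$, and \eqref{eq:close} completes the proof.
\end{proof}

\subsection{A polynomial inequality}

The next lemma will allow us to reject on one more pattern $y$ and to pay for it near a base $z$, however far $y$ is from $z$.

\begin{lemma}\label{lem:poly}
Let $z$ be a base, and let $y$ be a pattern with entries in $\{0,1\}$ and $J(y)=J(z)$. There are numbers $\kappa_{y,z}(n)$, with sum $-1$ and with $|\kappa_{y,z}(n)|\leq\Delta^{-C}$, such that
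\begin{equation}\label{eq:poly}
\ell^{\,y}+\sum_n\kappa_{y,z}(n)\,\ell^{\,n}\geq0\qquad\text{for all vectors }\ell\geq0 .
\end{equation}
They vanish unless $n$ is close to $z$ and $J(n)=J(z)$. They are positive only on accepted patterns and negative only on rejected patterns.
\end{lemma}

\begin{proof}
Call a cell \emph{empty} if $z_c=0$ and \emph{single} if $z_c=1$. A \emph{move} is a vector $v=\delta_c+\delta_{c'}-\delta_o-\delta_{o'}$ with $j(c)+j(c')=j(o)+j(o')$, where $o\neq o'$ are among $o_{-1},o_0,o_1$ and $c\neq c'$ are empty or single. Then $z+v$ is a variant of $z$. The move is \emph{free} if $c$ and $c'$ are both empty, and in that case $z+2v$ is a variant too. For $|i|\leq\nu$ fix an empty cell $e_i$ of level $j_0+i$.

First, we express $y-z$ through moves. For each single cell $c$ with $y_c=0$, let $v_c=\delta_c+\delta_{e_{j_0-j(c)}}-\delta_{o_{-1}}-\delta_{o_1}$. The vector $d=y-z+\sum_cv_c$ vanishes on single cells, has $\|d\|_1\leq6N$, and is orthogonal to every affine function of the level.

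Let $\theta$ be a function on the non-single cells with $|\langle\theta,v\rangle|\leq1$ for all free moves $v$. Subtracting an affine function of the level changes neither these products nor $\langle\theta,d\rangle$. So we may assume that $\theta(o_0)=0$ and $\theta(o_1)=\theta(o_{-1})=t$. In the identity
\[
[\theta(e_2)+\theta(e_{-1})]+[\theta(e_1)+\theta(e_{-2})]=[\theta(e_1)+\theta(e_{-1})]+[\theta(e_2)+\theta(e_{-2})],
\]
the brackets on the left are within $1$ of $t$, and those on the right are within $1$ of $2t$. Thus $|t|\leq2$. It follows that $|\theta(c)+\theta(c')|\leq5$ for any pair of distinct empty cells with $|j(c)+j(c')-2j_0|\leq1$. The three pairs among $e_{-1},e_0,e_1$ give $|\theta(e_0)|\leq15/2$. Along the sequence $e_0,e_1,e_{-1},e_2,e_{-2},\dots$, every empty cell is joined to $e_0$ by at most $2\nu+1$ such pairs. Hence $|\theta|\leq C\nu$, and $|\langle\theta,d\rangle|\leq C\nu N$.

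By the separation theorem, $d$ lies in $C\nu N$ times the convex hull of the free moves and their negatives. Therefore
\[
y-z=\sum_va_vv,\qquad\sum_v|a_v|\leq M,
\]
for some $M\in[1,\Delta^{-C}]$, where the sums run over moves and $a_v>0$ only for free moves.

Second, we claim that for all positive numbers $r_v$,
\begin{equation}\label{eq:tangent}
\prod_vr_v^{a_v}\geq1+\sum_va_v(r_v-1)-10M\sum_{v:\,a_v>0}(r_v-1)^2 .
\end{equation}
Suppose that $r_v\geq1/2$ whenever $a_v>0$. Then \eqref{eq:tangent} follows from $e^x\geq1+x$, from $\log r\leq r-1$, and from $\log r\geq r-1-(r-1)^2$ for $r\geq1/2$. Otherwise the last sum equals $E^2$ with $E>1/2$, and the right-hand side is at most $1+M+ME-10ME^2\leq(4-4M)E^2\leq0$.

Now take $\ell>0$, put $r_v=\ell^{\,v}$, and multiply \eqref{eq:tangent} by $\ell^{\,z}$. This gives $\ell^{\,y}\geq\sum_nq_n\ell^{\,n}$, where $n$ runs over variants, $\sum q_n=1$ and $\sum|q_n|\leq\Delta^{-C}$. By continuity the inequality holds for $\ell\geq0$. If $q_n>0$, assign $-q_n$ to the rejected pattern $n$. If $q_n<0$, assign $|q_n|/2$ to each of the accepted patterns $n^\pm$. Let $\kappa_{y,z}$ be the total assigned to each pattern. Since $\ell^{\,n^+}+\ell^{\,n^-}\geq2\ell^{\,n}$, we obtain \eqref{eq:poly}.
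\end{proof}

\section{A dominating test for $k\geq2$}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $m\geq1$, $s>0$, $k\geq2$ and $A\geq1$, and suppose that $\alpha_N\to\alpha\in(0,1)$. There is a constant $D=D(m,s,k,\alpha,A)$ with the following property. For any scale-invariant tests $\chi_N$ of size at most $N^{-D}$, there are scale-invariant tests $\psi_N$ such that, for all sufficiently large $N$,
\begin{enumerate}
\item[(a)] $\expe_{f_\tau}\psi_N=\alpha_N$ for every $\tau>0$;
\item[(b)] $\expe_f\psi_N\geq\expe_f\varphi_N$ for every density $f$ on $\R^m$;
\item[(c)] $\expe_f\psi_N\geq\expe_f\max(\varphi_N,\chi_N)-\varepsilon_N$ for every $f\in\F_A$, where $\varepsilon_N\to0$ does not depend on $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\F_A$, the mean of $\|X_1\|^s$ is bounded away from zero and its second moment is bounded. So there is a compact interval $I\subset(0,\infty)$ such that the event
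\[
\mathcal G=\{\text{every $a>0$ with $R(a\bX)\in[U,U+1]$ lies in $I$}\}
\]
has probability tending to one uniformly on $\F_A$. Choose $A'$ such that $\F_{A'}$ contains $f_1$ and the density of $aX_1$ for all $a\in I$ and $f\in\F_A$. We use the model of section~\ref{sec:discrete} with $A'$ in place of $A$.

First, we construct the test. Let $\mathcal Y$ be the set of accepted patterns $y$ with entries in $\{0,1\}$ and $U\leq J(y)\Delta\leq U+1-N\Delta$. For $y\in\mathcal Y$ put
\[
\eta(y)=\Big(1-\frac1N\Big)\int_{[y]}\chi_N(\bx)\prod_ig(x_i)f_1(x_i)\,d\bx,
\]
and put $\eta=0$ on other patterns. Then $0\leq\eta\leq(1-1/N)\pi$ and $\sum_y\eta(y)\leq N^{-D}$. Define
\[
\zeta(n)=\sum_{y\in\mathcal Y}\eta(y)\sum_{z\in\Z_{J(y)}}\frac{\pi(z)}{\pi(\Z_{J(y)})}\,\kappa_{y,z}(n).
\]
By Lemmas~\ref{lem:bases} and~\ref{lem:poly} and by \eqref{eq:close}, we have $|\zeta(n)|\leq N^{-D}\Delta^{-C}\pi(n)$. We choose $D=Cb+1$, so that $|\zeta|\leq\pi/N$. For $\bx\in[n]$ let
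\[
h_0(\bx)=\frac{\eta(n)}{\pi(n)}\prod_ig(x_i),\qquad h_1(\bx)=\frac{\zeta(n)}{\pi(n)}\prod_ig(x_i),
\]
and let both functions vanish on samples that belong to no pattern. The function $h=h_0+h_1$ satisfies $|h|\leq1$. It is positive only where $\varphi_N=0$ and negative only where $\varphi_N=1$, and it vanishes unless $U\leq R\leq U+1$. Set
\[
\psi_N(\bx)=\varphi_N(\bx)+\omega\int_0^\infty h(a\bx)\,\frac{da}a,\qquad\omega=\frac s{\log(1+1/U)}=O(N).
\]
For $\bx\neq0$, the measure $\omega\,da/a$ gives mass one to $\{a:U\leq R(a\bx)\leq U+1\}$. Since $\varphi_N$ is scale-invariant, $\psi_N$ is a scale-invariant function with values in $[0,1]$.

Second, we prove (a) and (b). For any density $f$ and $\ell=\ell(f)$, formula \eqref{eq:multi} gives
\[
\expe_fh=\sum_{y\in\mathcal Y}\eta(y)\sum_{z\in\Z_{J(y)}}\frac{\pi(z)}{\pi(\Z_{J(y)})}\Big[\ell^{\,y}+\sum_n\kappa_{y,z}(n)\,\ell^{\,n}\Big].
\]
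This is non-negative by \eqref{eq:poly}. If $f=f_\tau$, then by \eqref{eq:null} all monomials in a bracket are equal. Their coefficients sum to zero, so $\expe_{f_\tau}h=0$. The null family is closed under scaling. Applying these facts to $a\bX$ and integrating over $a$ proves (a) and (b).

Third, we prove (c). Let $f\in\F_A$ and $a\in I$, and let $f^*\in\F_{A'}$ be the density of $aX_1$. Define $\tilde f=\ell_c(f^*)gf_1$ on each cell $c$, and $\tilde f=0$ elsewhere, so that $\int\tilde f\leq1$. On a cell, $g=1+O(N^C\Delta)$ and $f_1$ varies by a factor $1+O(N^C\Delta)$. Hence $\tilde f$ equals the average of $f^*$ over the cell, up to such a factor. The H\"older condition and \eqref{eq:cover} now give
\[
\|\tilde f-f^*\|_1\leq2N^{-4}+N^C\Delta^{1/A'}\leq N^{-3}.
\]
The $N$-fold products are therefore within $N^{-2}$ in $L^1$. Writing $[\mathcal Y]=\bigcup_{y\in\mathcal Y}[y]$, we get
\[
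\expe_fh_0(a\bX)=\Big(1-\frac1N\Big)\int_{[\mathcal Y]}\chi_N(\bx)\prod_i\tilde f(x_i)\,d\bx
\geq\Big(1-\frac1N\Big)\expe_f\big[\chi_N(\bX)\one\{a\bX\in[\mathcal Y]\}\big]-N^{-2}.
\]
Outside an event of probability $O(N^{-2})$, the points of $a\bX$ lie in cells and are $N^{-4}$-separated. Their pattern $y$ then has entries in $\{0,1\}$, and $W$ varies by at most $N^C\Delta<1$ on $[y]$. In that case $y\in\mathcal Y$ as soon as
\[
W(\bX)>w_N+1\qquad\text{and}\qquad U+N\Delta\leq R(a\bX)\leq U+1-N\Delta .
\]
On $\mathcal G$, the set of $a\in I$ satisfying the second condition has $\omega\,da/a$-measure $1-o(1)$. Since $h_0\geq0$, we may restrict its integral to $I$, where the errors $O(N^{-2})$ add up to $O(1/N)$. The contribution of $h_1$ to $\psi_N$ is at least $-1/N$. Altogether,
\[
\expe_f\psi_N\geq\expe_f\varphi_N+\expe_f\big[\chi_N\one\{W>w_N+1\}\big]-o(1)
\]
uniformly on $\F_A$. By Lemma~\ref{lem:anti} we may replace $w_N+1$ by $w_N$, which gives (c).
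\end{proof}

\begin{remark}
The exponent $D$ and the required sample size are large, and $\psi_N$ is not proposed for practical use. We do not know whether a dominating test exists for small $N$. Theorems~\ref{thm:one} and~\ref{thm:main} also do not compare the powers of entropy tests with different values of $k$.
\end{remark}

\section{Local alternatives}\label{sec:local}

For a probability measure $P$ on $\R^m$, or for its density, define the \emph{half-space distance} to the null family by
\[
d(P)=\inf_{\tau>0}\ \sup_H\Big|P(H)-\int_Hf_\tau\Big|,
\]
where $H$ runs over closed half-spaces.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, there are a constant $C_1$ and tests $\psi_N$ that satisfy (a) and (b) for large $N$, and whose power tends to one uniformly over all $f\in\F_A$ with $d(f)\geq C_1\sqrt{(\log N)/N}$.
\end{corollary}

\begin{proof}
Let $P_N$ be the empirical measure of a sample from $P$. The Vapnik--Chervonenkis inequality \citep[Chapters 12 and 13]{devroye1996} states that
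\[
\prob\Big(\sup_H|P_N(H)-P(H)|>t\Big)\leq8(N+1)^{m+1}e^{-Nt^2/32}.
\]
For $t=\frac13C_1\sqrt{(\log N)/N}$ with $C_1$ large, this is at most $N^{-D}$. The scale-invariant test $\chi_N=\one\{d(P_N)>t\}$ thus has size at most $N^{-D}$, and power at least $1-N^{-D}$ when $d(f)\geq3t$. Now apply Theorem~\ref{thm:main}.
\end{proof}

We compare this with $\varphi_N$ in two examples, which hold for every fixed $k\geq1$. In both, $\bZ$ is a sample from $f_1$ and $\bX$ is a perturbation of it. By Lemma~\ref{lem:anti}, the power of $\varphi_N$ tends to $\alpha$ whenever
\begin{equation}\label{eq:blind}
W(\bX)-W(\bZ)=o_P(\sqrt N).
\end{equation}
Small perturbations of either kind belong to a fixed class $\F_A$.

\begin{example}[Location shifts]\label{ex:shift}
Let $X_i=Z_i+\mu$ and $r=\min(2,m+s)>1$. Then \eqref{eq:blind} holds if $\|\mu\|=o(N^{-1/(2r)})$.

Indeed, $S(\bX)=S(\bZ)$. The variables $Y_i=\|Z_i+\mu\|^s-\|Z_i\|^s$ have variance $o(1)$, and by symmetry
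\[
2\,\expe Y_1=\expe\big[\|Z_1+\mu\|^s+\|Z_1-\mu\|^s-2\|Z_1\|^s\big].
\]
The event $\|Z_1\|\leq2\|\mu\|$ contributes $O(\|\mu\|^{m+s})$. On its complement the integrand is $O(\|\mu\|^2\|Z_1\|^{s-2})$, and it is zero in the borderline case $m=s=1$. Thus $\expe Y_1=O(\|\mu\|^r)$ and $R(\bX)-R(\bZ)=o_P(\sqrt N)$, which gives \eqref{eq:blind}.

On the other hand, the half-space $\{x:\langle x,\mu\rangle\geq0\}$ shows that the shifted density has $d\geq\|\mu\|/C$ for small $\mu$.
\end{example}

\begin{example}[Smooth deformations]\label{ex:smooth}
Let $V$ be a smooth vector field with compact support in $\R^m\setminus\{0\}$ and $\dv(Vf_1)\not\equiv0$. Constants may now depend on $V$. Let $X_i=Z_i+\delta V(Z_i)$ have density $f^{(\delta)}$, where $\delta>0$. Then \eqref{eq:blind} holds if $\delta=o\big(\min(N^{-1/4},N^{1/m-1/2})\big)$.

To see this, put $X_i=Z_i+tV(Z_i)$ and $V_t=V\circ(\mathrm{id}+tV)^{-1}$ for $0\leq t\leq\delta$, and let $X_i'$ be the $k$th nearest neighbour of $X_i$. The function $t\mapsto W(\bX)$ is almost surely Lipschitz, and for almost every $t$,
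\[
\frac{dW}{dt}=\sum_i\frac{\langle X_i-X_i',V_t(X_i)-V_t(X_i')\rangle}{\|X_i-X_i'\|^2}-\frac NR\sum_i\|X_i\|^{s-2}\langle X_i,V_t(X_i)\rangle .
\]
The first sum has bounded terms, so its variance is $O(N)$ by Lemma~\ref{lem:cone} and the Efron--Stein inequality. Suppose that $X_i$ lies in a small fixed neighbourhood of $\supp V$, where the density is smooth and positive. Given $X_i$ and a small value of $\rho=\|X_i-X_i'\|$, the direction of $X_i'-X_i$ has density $1+O(\rho)$ relative to the uniform law. The $i$th term thus has conditional mean $m^{-1}\dv V_t(X_i)+O(\min(\rho,1))$, and the error has expectation $O(N^{-1/m})$. Outside this neighbourhood the term vanishes unless $X_i'\in\supp V$, which has exponentially small probability.

The second sum has independent bounded terms, and $R(\bX)=(1+O(t))R(\bZ)$ gives $\expe|N/R-s/m|=O(t+N^{-1/2})$. Up to an error $O(Nt+N^{1-1/m}+\sqrt N)$ in $L^1$, the derivative is therefore
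\[
\frac Nm\Big(\expe\dv V(Z_1)-s\,\expe\big[\|Z_1\|^{s-2}\langle Z_1,V(Z_1)\rangle\big]\Big),
\]
which is zero by integration by parts. Integrating over $t$ proves \eqref{eq:blind}.

Next, $f^{(\delta)}=f_1-\delta\dv(Vf_1)+O(\delta^2)$ in $L^1$. By the Cram\'er--Wold theorem, the probability of some half-space changes by at least $\delta/C$. Matching half of this change requires $|\tau-1|\geq\delta/C$. But such a $\tau$ changes the probability of a half-space missing $\supp V\cup\{0\}$ by at least $\delta/C$, while $f^{(\delta)}$ leaves it unchanged. Hence $d(f^{(\delta)})\geq\delta/C$ for small $\delta$.
\end{example}

Take $\|\mu\|$ or $\delta$ equal to $N^{-1/2}\log N$. For $k\geq2$, the tests of Corollary~\ref{cor} with a suitable $A$ then satisfy
\[
\expe_f\psi_N-\expe_f\varphi_N\to1-\alpha
\]
along either sequence of alternatives. Together with (a) and (b), this shows that \emph{$\varphi_N$ is inadmissible for every $k\geq2$ and all sufficiently large $N$}.

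\begin{remark}
The rate in Corollary~\ref{cor} is optimal up to the factor $\sqrt{\log N}$ when $A$ is large. Indeed, the $\chi^2$-divergence of $f^{(\delta)}$ from $f_1$ is $O(\delta^2)$, and conversely. For $\delta=O(N^{-1/2})$ the two sample laws are therefore mutually contiguous, and no test of limiting size $\alpha<1$ has power tending to one. Low local power is a familiar feature of nearest neighbour tests; see \citet{zhou1993} for the rate $N^{-1/4}$. The examples serve only to measure the gain.
\end{remark}

\appendix
\section{Upper bound on the concentration of the statistic}\label{appx}

Here we prove Lemma~\ref{lem:anti}. The device of conditioning on everything outside many shielded clusters is taken from the variance lower bounds of \citet{avram1993}. Constants depend only on $m,s,k,A$.

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
A density $f\in\F_A$ has at least half of its mass in a fixed annulus. By the H\"older condition, there is a ball of radius $1/C$ on which both $f(x)$ and $\|x\|$ lie in $[1/C,C]$. Put $r=N^{-1/m}$, and place in this ball at least $N/C$ disjoint balls $B_{10r}(q_j)$. On the sphere of radius $9r$ about $q_j$ choose a maximal $r$-separated set, and call the open balls of radius $r/2$ about its points \emph{guards}. There are $O(1)$ guards for each $j$, and they are disjoint.

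Call $j$ \emph{good} if $B_r(q_j)$ and each of its guards contain exactly $k+1$ sample points, and the rest of $B_{10r}(q_j)$ contains none. All these balls have probability of order $1/N$, so by the multinomial formula $j$ is good with probability at least $1/C$. Moving one sample point changes the number of good indices by at most two. By the Efron--Stein and Chebyshev inequalities, there are at least $N/C$ good indices with probability $1-O(1/N)$.

Let $j$ be good. The $k$ nearest neighbours of a sample point in $B_r(q_j)$ lie in $B_r(q_j)$. Any other sample point $x$ has $\|x-q_j\|\geq8r$, and some guard lies entirely within distance
\[
\big|\|x-q_j\|-9r\big|+\tfrac32r<\|x-q_j\|-r
\]
of $x$. Hence $\rho_k$ at $x$ does not depend on the positions of the points in $B_r(q_j)$.

Condition on the set of good indices, on the labels of the points in each good ball $B_r(q_j)$, and on the positions of all other points. Assume that there are at least $N/C$ good indices. The remaining points are independent, with densities between $1/C$ and $C$ times the uniform density on their balls. Up to a constant, $S$ is the sum over good $j$ of the independent variables
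\[
\xi_j=S\big(\bX\cap B_r(q_j)\big)-(k+1)\log r .
\]
For uniform points, $\xi_j$ has a fixed non-degenerate law with finite moments. By comparison, $\operatorname{Var}\xi_j\geq1/C$ and $\expe|\xi_j|^3\leq C$. The Berry--Esseen theorem now shows that $S$ falls in any interval of length $t$ with conditional probability at most $C(t+1)/\sqrt N$.

Under the same conditioning, $R\geq N/C$ and $\operatorname{Var}R\leq CNr^2$. So $(N/s)\log R$ lies within $\sqrt{Nr}$ of a constant, except with conditional probability at most $Cr$. Altogether,
\[
\prob_f(|W-w|\leq t_N)\leq C\,\frac{t_N+\sqrt{Nr}+1}{\sqrt N}+Cr+\frac CN\to0,
\]
uniformly in $w\in\R$ and $f\in\F_A$.
\end{proof}

\end{document}
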